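\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\W}{\mathcal{W}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{A Short Proof of Consistency for the Inverse Mapping\\ in Extended Fiducial Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended fiducial inference (EFI) trains a neural network to invert the data-generating equations of a statistical model. The main theorem of Kim and Liang (2025) states that the learned inverse mapping is consistent even when the dimension of the model grows almost as fast as the sample size. Their proof passes through an auxiliary stochastic neural network, sparse Bayesian regression, and the convergence theory of an imputation algorithm. This work derives the theorem from one comparison of posterior values and one compactness argument. The proof takes less than a page, relies on no outside result, and places no restriction on the width or depth of the network. Like the original, it uses a Kullback--Leibler condition on the fitted weights, and we show by example that the theorem is false without it. We also prove two consistency results that do not need this condition, one at the imputed random errors and one for the Gaussian treatment effect model.
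\end{abstract}

\section{Introduction}

Fiducial methods measure the uncertainty of a parameter by tracing it back to the random errors in the data \citep{Hannig2016}. Suppose the observations satisfy
\begin{equation}\label{dge}
y_i=f(x_i,z_i,\theta),\qquad i=1,\ldots,n,
\end{equation}
where $x_i$ is a covariate vector, $\theta\in\mathbb{R}^p$ is unknown, and the errors $z_i$ are independent with a known law $\pi_0$. In causal inference, for example, $f$ is the sum of a control response, a treatment effect and a noise term. If the errors were available, $\theta$ could be recovered by solving (\ref{dge}). The solution, regarded as a function of the data and the errors, is called the inverse function.

The inverse function rarely has a closed form. \citet{LiHannig2020} approximated it by a neural network trained on simulated data. The EFI method of \citet{LKS2024} trains the network on the observed data while imputing the errors. Its consistency was first obtained from the sparse deep learning theory of \citet{SSL2022}, which requires $p$ to be fixed or to grow slowly. \citet[Theorem 3.1]{KimLiang2025} extended the result to large models, with $p=O(n^\zeta)$ for any $\zeta<1$, so that the target model may itself be a deep neural network (DNN).

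Their proof, the only one we know of, has five stages. A lemma of \citet{LKS2024} reduces the problem to complete data. The DNN is then replaced by a stochastic neural network \citep{LSL2022}. Eigenvalue bounds are propagated through the layers, and a theorem of \citet{SongLiang2023} is applied at every neuron. Finally, the convergence theorem for imputation-regularized optimization \citep{Liang2018} is invoked under a contraction assumption. A later result of \citet{Shih2025}, for a different architecture, also rests on stochastic neural networks.

The five stages serve to recover the weights of the network, whereas the theorem concerns only its output. We control the output directly, in two steps:
\begin{itemize}
\item[(i)] The fitted weights have posterior density at least that of the true weights. At a low temperature, this forces their energy to be small.
\item[(ii)] At zero energy, the output solves (\ref{dge}). By compactness, at small energy it is close to the solution.
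\end{itemize}
Both devices are classical. Comparing an estimator with the truth on a compact parameter space goes back to \citet{Wald1949}. Step (i) uses the factorization into a marginal and a conditional density that underlies the EM algorithm \citep{DLR1977} and equation (S2) of \citet{KimLiang2025}. For imputed errors we add the elementary bound from Laplace's method \citep{Hwang1980}, a method that \citet{LKS2024} apply to a given inverse function. Judging a network by its residual in (\ref{dge}) is also the idea of the acceptance step of \citet{LiHannig2020}. Our contribution is to show that these devices suffice for the learned network.

Section \ref{sec:review} describes EFI and the setting of the theorem, which Section \ref{sec:large} states. Section \ref{sec:example} gives the counterexample, Section \ref{sec:ite} treats the treatment effect model, and Section \ref{sec:disc} discusses the scope of the results. The proofs are in the appendix.

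\section{A Brief Review of EFI}\label{sec:review}

We suppress the observed data in the notation. Let $\theta^*$ be the true parameter and $Z^*$ the vector of realized errors. Write $P_0=\pi_0^{\otimes n}$ for the law of $Z^*$ and $\mathcal{S}$ for its support. An \emph{inverse function} is a map $G$ such that $G(z)=\theta$ whenever $(z,\theta)$ solves (\ref{dge}); see \citet[Assumption 1]{LKS2024}. We call such a $z$ \emph{solvable}. In particular, $G(Z^*)=\theta^*$.

EFI uses a DNN $\hat g$ with weights $w\in\W$ and layer widths $d_1,\ldots,d_H$, where $d_H=p$. Put $\hat\theta_i=\hat g(y_i,x_i,z_i,w)$ and $\bar\theta=\bar\theta(z,w)=n^{-1}\sum_i\hat\theta_i$. For a constant $\eta>0$, the energy is
\[
U(z,w)=\sum_{i=1}^n d(y_i,x_i,z_i,\bar\theta)+\eta\sum_{i=1}^n\|\hat\theta_i-\bar\theta\|^2 .
\]
The discrepancy $d\ge0$ is continuous in $(z_i,\theta)$ and vanishes exactly when the $i$th equation of (\ref{dge}) holds. The standard choice is the squared residual. At temperature $\epsilon>0$, set
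\begin{equation}\label{Lq}
L(w)=\int e^{-U(z,w)/\epsilon}\,P_0(dz),\qquad q_w(z)=\frac{e^{-U(z,w)/\epsilon}}{L(w)} .
\end{equation}
Under a prior density $\pi$, the posterior of the weights given the observed data is proportional to $\pi(w)L(w)$. EFI takes a maximizer $w^*$ of this posterior and imputes the errors from the law $Q_{w^*}$, where $dQ_w=q_w\,dP_0$. It estimates the inverse function by
\[
G^*(z)=\bar\theta(z,w^*)=\frac1n\sum_{i=1}^n\hat g(y_i,x_i,z_i,w^*).
\]

The supplement of \citet{KimLiang2025} fixes the meaning of their theorem through four conventions, which we follow.
\begin{itemize}
\item[(a)] \emph{Correct specification.} Their \S1.1 assumes true weights $\tilde w\in\W$ such that $Z^*$ follows $Q_{\tilde w}$ in the limit $\epsilon\downarrow0$. That limit is carried by the zero-energy set, as in their equation (19). We use only the consequence
\begin{equation}\label{spec}
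U(Z^*,\tilde w)=0\quad\text{almost surely}.
\end{equation}
\item[(b)] \emph{The Kullback--Leibler condition.} Their proof concerns a posterior maximizer that also minimizes a divergence:
\begin{equation}\label{KL}
w^*\in\arg\min_{w\in\W}D_{KL}(w),\qquad D_{KL}(w)=\int\log\frac{q_{\tilde w}}{q_w}\,dQ_{\tilde w}.
\end{equation}
They impose this condition in their Lemma S1 and motivate it informally in the paragraph that follows. Their proof of Theorem 3.1 reaches $w^*$ only through that lemma.
\item[(c)] \emph{Consistency} means $\|G^*(Z^*)-G(Z^*)\|\pto0$ as $n\to\infty$; see the display after their equation (S6).
\item[(d)] \emph{A sufficiently small temperature} may depend on $n$, since their Remark S1 lets $\epsilon\downarrow0$ with the data held fixed. Fixed temperatures are treated in Remark \ref{rem:fixed} below.
\end{itemize}

\section{EFI for Large Models}\label{sec:large}

\subsection{Consistency of the Learned Inverse Mapping}

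\citet{KimLiang2025} require $\sum_l d_l=o(n)$ and make six assumptions. These concern (1) compactness of $\W$ and moments; (2) a well-separated maximum of the expected complete-data log-posterior; (3) Lipschitz activations and the layer widths; (4) bounded variables and sparse eigenvalues; (5) a Gaussian mixture prior and the size of the nonzero true weights; and (6) contraction of an EM-type map. We need only the following.

\begin{assumption}\label{assA}
For each $n$: (i) $\W$ is compact, and $\pi$ is continuous and positive on it; (ii) $\hat g$ is continuous in $(z_i,w)$; (iii) for each dataset, the set $K=\{z\in\mathcal{S}:\min_{w\in\W}U(z,w)\le1\}$ is bounded.
\end{assumption}

Item (i) follows from their Assumptions 1 and 5, and item (ii) from their Assumption 3. Item (iii), which is used only in part (ii) of the theorem, follows from the boundedness of the errors in their Assumption 4.

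\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{assA} and (\ref{spec}) hold, and let $G$ be an inverse function. There are constants $\epsilon_n>0$ such that, for any temperatures $0<\epsilon\le\epsilon_n$, the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] For every posterior maximizer $w^*$ satisfying (\ref{KL}),
\[
\|G^*(Z^*)-G(Z^*)\|=\|G^*(Z^*)-\theta^*\|\pto0 .
\]
\item[(ii)] Let $G$ be continuous at the solvable points. For every posterior maximizer $w^*$, whether or not it satisfies (\ref{KL}), the imputed errors $Z\sim Q_{w^*}$ satisfy $\|G^*(Z)-G(Z)\|\pto0$.
\end{itemize}
\end{theorem}

Part (i) is Theorem 3.1 of \citet{KimLiang2025} under weaker hypotheses. In particular, the depth and the widths may grow at any rate, and $p$ is limited only by the existence of $G$. Part (ii) is an addition, which concerns the points where EFI evaluates $G^*$ in practice. Some continuity is unavoidable there, because the definition leaves $G$ arbitrary at unsolvable points.

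\begin{remark}\label{rem:fixed}
The proof of part (i) gives, for every $n$ and every $\epsilon>0$,
\begin{equation}\label{bound}
U(Z^*,w^*)\le\epsilon\Delta_n,\qquad \Delta_n=\log\frac{\max_{\W}\pi}{\pi(\tilde w)} .
\end{equation}
This bound also handles a fixed temperature. Suppose that $\W$ contains the constant network, which has zero connection weights and output bias $\theta^*$. This network has zero energy at $Z^*$. It also maximizes the prior of their Assumption 5, which involves only the connection weights. It therefore maximizes both terms of $-\E U(Z^*,w)/\epsilon+\log\pi(w)$, the criterion of their Assumption 2 up to constants, and so every maximizer of that criterion does too. If $\tilde w$ is the maximizer postulated in that assumption, then $\Delta_n=0$, and part (i) holds at every temperature.
\end{remark}

\subsection{Neural Networks as Target Models}

In the Double-NN method of \citet{KimLiang2025}, $\theta$ holds the weights of a second network and is determined only up to symmetries. Their equation (S6) also permits $\theta^*$ to be determined only in the limit. To cover both cases, let $S_n$ be the set of all $\theta$ that solve (\ref{dge}) at $z=Z^*$. With no uniqueness assumption, the proof of part (i) shows that
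\begin{equation}\label{dist}
\operatorname{dist}(G^*(Z^*),S_n)\pto0,\qquad
\max_{i\le n}\|\hat g(y_i,x_i,z_i^*,w^*)-G^*(Z^*)\|\pto0 .
\end{equation}
Thus the average output and each individual output are consistent for the equivalence class of $\theta^*$ when $S_n$ is that class, and for $\theta^*$ when $S_n$ shrinks to $\theta^*$.

\section{An Illustrative Example}\label{sec:example}

Condition (\ref{KL}) is strong. It involves the unknown $\tilde w$, and a posterior maximizer need not satisfy it. The following example shows that no proof can remove it from part (i), even with all six assumptions of \citet{KimLiang2025}.

Let $y_i=\theta z_i$, with $\pi_0$ uniform on $[-2,-1]\cup[1,2]$ and $\theta^*=1$. Then $G(z)=y_1/z_1$ is an inverse function. Take a single linear neuron, and let $\W$ fix its connection weights at zero and restrict its bias $b$ to $[-2,2]$. Thus $\hat g\equiv b$, and the network is correctly specified with $b=1$.

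Their Assumptions 1, 3, 4 and 5 hold, since all variables are bounded and there are no nonzero connections. The criterion in their Assumption 2 is a constant minus $7(b-1)^2/(3\epsilon)$, so that assumption holds as well. The map $M$ of their Assumption 6 is obtained by adding independent $N(0,\sigma_1^2)$ noise to the $n$ outputs, weighting by $e^{-U/\epsilon}$, and taking the expected average output. The average output is $N(b,\sigma_1^2/n)$ before weighting, so a Gaussian calculation gives
\[
M(b)=1+\lambda(b-1),\qquad
\lambda=\frac{\epsilon}{\epsilon+2\sigma_1^2\|Z^*\|^2/n}\le\frac{\epsilon}{\epsilon+2\sigma_1^2}<1 .
\]
Hence $M$ is a contraction, as required.

Since $\pi_0$ is symmetric, $L(b)=L(-b)$. For every $n$ and $\epsilon$ there is therefore a posterior maximizer $b^*\le0$, and it has $|G^*(Z^*)-G(Z^*)|\ge1$. No data-based choice of maximizer succeeds for both $\theta^*=1$ and $\theta^*=-1$, because the data have the same law in the two cases. The six assumptions identify $\theta$ from the complete data only, and (\ref{KL}) is what links the fitted weights to the realized errors.

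\section{Consistency for the Treatment Effect Model}\label{sec:ite}

For the causal model of \citet{KimLiang2025} with Gaussian noise, (\ref{KL}) can be replaced by regularity conditions. The proof of Theorem \ref{thm:main} does not use this section. Write the model as
\[
y_i=m(x_i,\beta)+\sigma z_i,\qquad z_i\sim N(0,1),\qquad\theta=(\beta,\log\sigma),
\]
where the fixed covariate $x_i$ includes the treatment indicator, and $m$ combines the control response and the treatment effect. Let $d$ be the squared residual, and let $\sigma^*$ be independent of $n$. With $m_\beta=(m(x_i,\beta))_{i\le n}$, we measure error by
\[
\rho(\theta,\theta')=n^{-1/2}\|m_\beta-m_{\beta'}\|+|\sigma-\sigma'|,
\]
which ignores the symmetries of $\beta$. Define $\theta^\circ$ by $\beta^\circ=\beta^*$ and $(\sigma^\circ)^2=(\sigma^*)^2-\epsilon/2$.

\begin{assumption}\label{assB}
There is a constant $A\ge1$ such that: (i) $n^{-A}\le\epsilon\le(\sigma^*)^2$; (ii) $\bar\theta(z,w)$ always lies in a nonrandom set $\Theta_n$ on which $\|\theta\|\le n^A$, $1/A\le\sigma\le A$ and $\rho(\theta,\theta')\le n^A\|\theta-\theta'\|$; (iii) some $w^\circ\in\W$ has constant output $\theta^\circ$ and satisfies $\log\{\max_{\W}\pi/\pi(w^\circ)\}\le Ap\log n$.
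\end{assumption}

\begin{theorem}\label{thm:ite}
Suppose that Assumption \ref{assB} holds and that $r_n=(p\log n/n)^{1/2}\to0$. For every posterior maximizer $w^*$ and $Z\sim Q_{w^*}$,
\[
\rho(G^*(Z),\theta^\circ)=O_p(r_n).
\]
If also $\rho(G^*(z),G^*(z'))\le\Lambda_n n^{-1/2}\|z-z'\|$ for all $z,z'$, then
\[
\rho(G^*(Z^*),\theta^*)=(1+\Lambda_n)\,O_p\big(r_n+\sqrt{h\epsilon}\,\big),\qquad h=1+\tfrac12\log\{2(\sigma^*)^2/\epsilon\}.
\]
\end{theorem}

When $\Lambda_n$ is bounded and $\epsilon\to0$, every posterior maximizer is thus consistent at the realized errors for $p=O(n^\zeta)$ with $\zeta<1$. At a fixed temperature, the fiducial samples of $\sigma^2$ converge to $(\sigma^*)^2-\epsilon/2$, so $\epsilon\to0$ is necessary here.

\section{Discussion}\label{sec:disc}

The consistency theorem of \citet{KimLiang2025} holds because the energy measures how well the output solves the data-generating equations. The internal structure of the network plays no part, and Theorem \ref{thm:main} applies to any continuous family of maps indexed by a compact set. Its threshold $\epsilon_n$ comes from compactness and, as in the original, is not explicit. The bound (\ref{bound}) and Theorem \ref{thm:ite} are quantitative.

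We make no claim about the coverage of fiducial intervals, which requires a separate argument. Indeed, $U(z,w)=0$ forces $\bar\theta(z,w)=\hat g(y_1,x_1,z_1,w)$. The parameter values that one network reaches at zero energy therefore lie on a single curve, however large $p$ is.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix: Theoretical Proofs}

\section{Consistency of the Inverse Mapping}

\subsection{Outline of the Proof}

Lemma \ref{lem:compare} bounds the imputation density of the fitted network in terms of its energy. Evaluating this bound at $Z^*$, or integrating it, shows that the energy is small. Lemma \ref{lem:compact} converts small energy into small error. Throughout, $w^*$ is a measurable choice of maximizer, all functions are Borel, and the probability space is complete.

\subsection{Two Lemmas and the Proof}

\begin{lemma}\label{lem:compare}
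For $v\in\W$, let $\Delta(v)=\log\{\max_{\W}\pi/\pi(v)\}$. Every posterior maximizer $w^*$ satisfies
\[
q_{w^*}(z)\le\frac{e^{\Delta(v)-U(z,w^*)/\epsilon}}{L(v)}\quad\text{for all }z .
\]
\end{lemma}
\begin{proof}
We have $\pi(v)L(v)\le\pi(w^*)L(w^*)\le(\max_{\W}\pi)L(w^*)$. Hence $1/L(w^*)\le e^{\Delta(v)}/L(v)$. Substitute this into (\ref{Lq}).
\end{proof}

\begin{lemma}\label{lem:compact}
Fix $n$ and the data. Let $C\subset\mathcal{S}$ be compact, and let the restriction of $G$ to $C$ be continuous at the solvable points of $C$. Then there is $t>0$ such that, for all $z\in C$ and $w\in\W$,
\begin{equation}\label{imply}
U(z,w)<t\quad\Longrightarrow\quad\|\bar\theta(z,w)-G(z)\|<1/n .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are $(z^k,w^k)\in C\times\W$ with $U(z^k,w^k)\to0$ and $\|\bar\theta(z^k,w^k)-G(z^k)\|\ge1/n$. Pass to a subsequence with limit $(z,w)$. By continuity $U(z,w)=0$, so $(z,\bar\theta(z,w))$ solves (\ref{dge}). Thus $z$ is solvable and $\bar\theta(z,w)=G(z)$. Both $\bar\theta(z^k,w^k)$ and $G(z^k)$ converge to this point, a contradiction.
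\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part (i) take $C=\{Z^*\}$, which lies in $\mathcal{S}$ almost surely. For part (ii) take $C=K$, which is closed and bounded. In either case Lemma \ref{lem:compact} shows that the probability of (\ref{imply}) increases to one as $t\downarrow0$. Choose a constant $t_n\in(0,1/n]$ for which this probability is at least $1-1/n$. It remains to show that the energy is below $t_n$ with probability tending to one.

(i) Since $D_{KL}\ge0$ and $D_{KL}(\tilde w)=0$, condition (\ref{KL}) gives $q_{w^*}=q_{\tilde w}$ almost everywhere under $P_0$. Both densities are continuous, so they agree on $\mathcal{S}$, and in particular at $Z^*$. By (\ref{spec}) and Lemma \ref{lem:compare} with $v=\tilde w$,
\[
\frac1{L(\tilde w)}=q_{\tilde w}(Z^*)=q_{w^*}(Z^*)\le\frac{e^{\Delta_n-U(Z^*,w^*)/\epsilon}}{L(\tilde w)} .
\]
Hence $U(Z^*,w^*)\le\epsilon\Delta_n$, which is less than $t_n$ whenever $\epsilon\le t_n/(1+\Delta_n)$.

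(ii) The set $\{z:U(z,\tilde w)<t_n/2\}$ is open and contains $Z^*\in\mathcal{S}$. Its $P_0$-measure $a_n$ is therefore almost surely positive, and $L(\tilde w)\ge a_ne^{-t_n/(2\epsilon)}$. Integrating the bound of Lemma \ref{lem:compare} over $\{z:U(z,w^*)\ge t_n\}$ and averaging over the data gives
\[
P\{U(Z,w^*)\ge t_n\}\le\E\min\big\{1,\;a_n^{-1}e^{\Delta_n-t_n/(2\epsilon)}\big\}.
\]
None of $a_n$, $t_n$ and $\Delta_n$ depends on $\epsilon$. By bounded convergence, the right side is at most $1/n$ for all $\epsilon$ below a positive threshold. Finally, $U(Z,w^*)<t_n\le1$ implies $Z\in K$, so (\ref{imply}) applies to $Z$.

Take $\epsilon_n$ to be the smaller of the two thresholds.
\end{proof}

For (\ref{dist}), note that when $C=\{Z^*\}$, the limit $\bar\theta(z,w)$ in the proof of Lemma \ref{lem:compact} lies in $S_n$ whether or not $G$ exists. The lemma and the proof of part (i) therefore hold with the distance to $S_n$ in place of the distance to $G(z)$. The second claim follows from $\eta\|\hat\theta_i-\bar\theta\|^2\le U(Z^*,w^*)<1/n$.

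\section{Proof of Theorem \ref{thm:ite}}

We combine Lemma \ref{lem:compare} with a covering argument from the theory of posterior consistency \citep{Schwartz1965}, using square roots of likelihood ratios as in \citet{Walker2004}. The constants $c,c'>0$ depend only on $A$ and $\sigma^*$.

Let $Y=(y_i)_{i\le n}$, $R(z,\theta)=\|Y-m_\beta-\sigma z\|^2$ and $s^2=\sigma^2+\epsilon/2$. A Gaussian integral gives
\[
\ell(\theta):=\int e^{-R(z,\theta)/\epsilon}P_0(dz)=\Big(\frac{\epsilon}{2s^2}\Big)^{n/2}\exp\Big\{-\frac{\|Y-m_\beta\|^2}{2s^2}\Big\}.
\]
Thus $\ell(\theta)/\ell(\theta^\circ)$ is the likelihood ratio of $N(m_\beta,s^2I)$ to the true law of $Y$. For $\theta\in\Theta_n$,
\begin{equation}\label{aff}
\E\sqrt{\frac{\ell(\theta)}{\ell(\theta^\circ)}}
=\Big\{1-\frac{(s-\sigma^*)^2}{s^2+(\sigma^*)^2}\Big\}^{n/2}
\exp\Big\{-\frac{\|m_\beta-m_{\beta^*}\|^2}{4s^2+4(\sigma^*)^2}\Big\}
\le e^{-cn\rho(\theta,\theta^\circ)^2},
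\end{equation}
where we used $(s-\sigma^*)(s+\sigma^*)=(\sigma-\sigma^\circ)(\sigma+\sigma^\circ)$ and $1/A\le\sigma\le A$. Put $\Delta=\Delta(w^\circ)\le Ap\log n=o(n)$. Since $L(w^\circ)=\ell(\theta^\circ)$ and $U(z,w^*)\ge R(z,G^*(z))$, Lemma \ref{lem:compare} yields
\begin{equation}\label{dom}
q_{w^*}(z)\le e^{\Delta-R(z,G^*(z))/\epsilon}/\ell(\theta^\circ).
\end{equation}

The event $\mathcal{E}=\{\|Z^*\|^2\le2n\}$ has probability tending to one, and on it $\ell(\theta^\circ)\ge e^{-nh}$. Here $1\le h=O(\log n)$ and $h\epsilon=O(1)$. Let $T=\{z:\|z\|\le n,\ R(z,G^*(z))\le2nh\epsilon\}$. By (\ref{dom}) and the Chernoff bound for $\|z\|^2$, on $\mathcal{E}$,
\[
Q_{w^*}(T^c)\le e^{\Delta+nh}\big(2^{n/2}e^{-n^2/4}+e^{-2nh}\big)\to0 .
\]

For a constant $J$, let $B=\{\theta\in\Theta_n:\rho(\theta,\theta^\circ)>Jr_n\}$, and let $\mathcal{N}$ be a maximal $\epsilon n^{-A-2}$-separated subset of $B$ in the Euclidean norm. Comparing volumes gives $\log|\mathcal{N}|\le c'p\log n$. If $z\in T$ and $G^*(z)\in B$, some $\theta\in\mathcal{N}$ has $\rho(\theta,G^*(z))\le\epsilon/n^2$. Then $R(z,\theta)^{1/2}\le R(z,G^*(z))^{1/2}+\epsilon/n$, and hence $R(z,\theta)\le R(z,G^*(z))+\epsilon$ for large $n$. By (\ref{dom}),
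\[
u:=Q_{w^*}\{z\in T:G^*(z)\in B\}\le e^{\Delta+1}\sum_{\theta\in\mathcal{N}}\frac{\ell(\theta)}{\ell(\theta^\circ)} .
\]
Since $u\le\sqrt u$ and the square root is subadditive, (\ref{aff}) gives
\[
\E u\le\exp\{1/2+(A/2+c'-cJ^2)\,p\log n\}.
\]
This tends to zero for a large enough $J$, which proves the first assertion.

For the second, write $(\beta,\log\sigma)=G^*(Z)$. Then
\[
\sigma(Z-Z^*)=(m_{\beta^*}-m_\beta)+(\sigma^*-\sigma)Z^*-(Y-m_\beta-\sigma Z).
\]
On $\mathcal{E}\cap\{Z\in T\}$ it follows that
\[
n^{-1/2}\|Z-Z^*\|\le\sqrt2A\big\{\rho(G^*(Z),\theta^*)+\sqrt{h\epsilon}\,\big\}.
\]
The first assertion and $\rho(\theta^\circ,\theta^*)=O(\epsilon)$ give $\rho(G^*(Z),\theta^*)=O_p(r_n+\sqrt{h\epsilon})$. The result now follows from
\[
\rho(G^*(Z^*),\theta^*)\le\Lambda_nn^{-1/2}\|Z-Z^*\|+\rho(G^*(Z),\theta^*).\qquad\Box
\]

\end{document}
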